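\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}[section]
\newtheorem{corr}[lemm]{Corollary}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{Tr}
\newcommand{\eps}{\varepsilon}
\newcommand{\ha}{\hat H}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{A Short Proof of the Tight Energy-Constrained Continuity Bound
for the von Neumann Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Becker, Datta and Jabbour showed that if two states of one bosonic mode have
mean photon number at most $E$ and trace distance at most $\eps\le E/(E+1)$,
then their entropies differ by at most $h(\eps)+Eh(\eps/E)$, where $h$ is the
binary entropy, and that this is tight. We give a short proof which uses only
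scalar convexity and the Jordan decomposition of the difference of the states.
It adapts a finite-dimensional comparison argument of Berta, Costa Rico,
Kossmann, Lami and Zeiss, and needs no reduction to commuting states. The same
argument gives the known optimal bound, at all distances, for every Hamiltonian
with ground state energy zero that satisfies the Gibbs hypothesis. It also
allows conditioning on a countable classical system, and so yields the
constrained Fano inequality.
\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} infinite dimensions, two states that are close in trace
distance can have very different entropies. A bound on their mean energy
prevents this, provided that the Hamiltonian has a finite partition function at
every temperature~\cite{Wehrl}. Winter~\cite{Winter} made this quantitative,
and Becker, Datta and Jabbour~\cite[Theorem~5]{BDJ} then found the tight
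estimate for the number operator $\hat N$. It says that if
$\tr(\hat N\rho),\tr(\hat N\sigma)\le E$ and
$\frac12\|\rho-\sigma\|_1\le\eps\le E/(E+1)$, then
\begin{equation}\label{eq:intro}
|S(\rho)-S(\sigma)|\le h(\eps)+E\,h(\eps/E).
\end{equation}
The purpose of this article is to give a simpler proof of this theorem.

\medskip
\noindent\textbf{Earlier proofs.}
The proof in~\cite{BDJ} replaces both states by their ordered spectra. Mirsky's
inequality controls the distance in this step, and the Courant--Fischer theorem
controls the energy. A maximal coupling, used as in Sason's work~\cite{Sason},
reduces the resulting classical problem to a Fano inequality with a mean
constraint. That inequality is proved by rearranging a joint distribution,
maximising an entropy, and checking monotonicity in $\eps$. By the same route,
Becker, Datta, Jabbour and Shirokov~\cite{BDJS} obtained the optimal bound at
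all distances for Hamiltonians with ground state energy zero that satisfy the
Gibbs hypothesis. They also gave a one-sided form in which only $\rho$ is
constrained.

The simplest earlier approach that we know is that of
Shirokov~\cite[Sections~3 and~4.1]{S25}. Following an idea of Audenaert
\emph{et al.}~\cite{ABDJCG}, he splits off the common part of two commuting
states and applies concavity and almost convexity of the entropy. This removes
the coupling and the Fano inequality. One must still reduce to commuting
states, maximise the entropy of the remaining part, and pass from distance
exactly $\eps$ to distance at most $\eps$. The refinements based on
majorization in~\cite{S25b,S26} likewise work with spectra. An entropy
inequality for non-commuting states in terms of the positive part
$(\rho-\sigma)_+$ is proved in~\cite{ABDJCG} by data processing. However,
$(\rho-\sigma)_+\le\rho$ can fail, so the energy constraint does not pass
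directly to this operator.

\medskip
\noindent\textbf{The present proof.}
We test both states against the bounded observable
\[
K=-\log\big(cI+(1-c)\sigma\big),\qquad 0<c\le1,
\]
a regularisation of $-\log\sigma$. Since $K$ is bounded, $\tr(\rho K)$ exceeds
$S(\sigma)$ by at most $\eps\log(1/c)$. Jensen's inequality in an eigenbasis of
$\rho$ then bounds $S(\rho)$ in terms of $\tr(\rho K)$, the energy, and an
inverse temperature $\beta$. Inserting explicit values of $c$ and $\beta$
gives~\eqref{eq:intro}, and the restriction $\eps\le E/(E+1)$ is just the
condition $c\le1$. We use no eigenvalue inequality, no coupling, no concavity
or almost convexity of $S$, and no monotonicity in $\eps$.

The idea of comparing with the logarithm of a regularised $\sigma$ is due to
Berta, Costa Rico, Kossmann, Lami and Zeiss~\cite{BCKLZ}, who used it to prove
the sharp continuity bound for the conditional entropy in finite dimensions.
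For a trivial conditioning system, the comparison states in their
Proposition~2.1 include the normalisation of $cI+(1-c)\sigma$. They list
energy-constrained infinite-dimensional versions as a further direction. In
infinite dimensions this operator has infinite trace. What we add is to weight
it by Boltzmann factors, and to observe that the total weight has a sharp
one-line bound even when $\sigma$ does not commute with the Hamiltonian;
see~\eqref{eq:weights}.

\medskip
\noindent\textbf{Results and layout.}
Section~\ref{sec:prelim} fixes the notation and proves the three elementary
inequalities that we use. All Hamiltonians below have ground state energy zero
and satisfy the Gibbs hypothesis.
\begin{itemize}
\item \emph{Number operator:} Theorem~\ref{theo:key} in Section~\ref{sec:key}
is an entropy inequality with free parameters $c$ and $\beta$.
Theorem~\ref{theo:main} in Section~\ref{sec:number} deduces~\eqref{eq:intro}
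and its tightness. This completes the proof of the main theorem.
\item \emph{General Hamiltonians:} Theorem~\ref{theo:general} in
Section~\ref{sec:general} recovers \cite[Theorem~6]{BDJ} and the optimal bound
of~\cite{BDJS} by another choice of the parameters.
\item \emph{Conditional and Shannon entropies:} Theorem~\ref{theo:cond} in
Section~\ref{sec:classical} allows conditioning on a countable classical
system. Corollary~\ref{corr:classical} recovers the classical Fano and
continuity bounds of \cite[Theorems~1--4]{BDJ}.
\end{itemize}
We do not treat the separate results of~\cite{BDJ} on R\'enyi and Tsallis
entropies or on finite-dimensional approximation.

\section{Mathematical preliminaries}\label{sec:prelim}

\noindent\textbf{Notation.}
Logarithms are natural and $0\log0=0$. The Hilbert space $\mathcal H$ is
separable and infinite-dimensional, and a state is a positive operator of trace
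one. A \emph{Hamiltonian} will always mean an operator
\[
\ha=\sum_{k=0}^\infty f(k)\proj{e_k},\qquad 0=f(0)\le f(1)\le\cdots,
\]
where $(e_k)$ is an orthonormal basis, that satisfies the \emph{Gibbs
hypothesis}
\[
Z(\beta)\coloneqq\tr e^{-\beta\ha}<\infty\quad\text{for all }\beta>0.
\]
The number operator $\hat N$ is the case $f(k)=k$, for which
$Z(\beta)=(1-e^{-\beta})^{-1}$. The energy of a state is
$\tr(\ha\rho)=\sum_kf(k)\langle e_k|\rho|e_k\rangle\in[0,\infty]$, and
$\langle\phi|\ha|\phi\rangle$ denotes the energy of $\proj\phi$. As all terms
are non-negative, the energy is affine under countable mixtures.

\subsection{Entropies}

The von Neumann entropy is $S(\rho)=-\tr(\rho\log\rho)\in[0,\infty]$. We write
$H(X)$ and $H(X|Y)$ for the Shannon entropy and conditional entropy of discrete
random variables. The binary entropy $h(x)=-x\log x-(1-x)\log(1-x)$ will appear
in the form
\begin{equation}\label{eq:h}
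h(x)=x\log\frac{1-x}{x}-\log(1-x),\qquad 0<x<1.
\end{equation}

\subsection{Analytical background}

The following facts are standard.

\begin{lemm}\label{lemm:basic}
\leavevmode
\begin{enumerate}
\item[(a)] If $\rho,\sigma$ are states and $0\le K\le bI$, then
$\tr((\rho-\sigma)K)\le\frac b2\|\rho-\sigma\|_1$.
\item[(b)] If $T\ge0$ is self-adjoint and $\phi$ is a unit vector with
$\langle\phi|T|\phi\rangle<\infty$, then
$e^{-\langle\phi|T|\phi\rangle}\le\langle\phi|e^{-T}|\phi\rangle$.
\item[(c)] If $p_n,w_n\in(0,1]$ satisfy $\sum_np_n=1$ and
$\sum_nw_n\le W<\infty$, then
\[
-\sum_np_n\log p_n\le-\sum_np_n\log w_n+\log W.
\]
\end{enumerate}
\end{lemm}

\begin{proof}
(a) We have $\rho-\sigma\le(\rho-\sigma)_+$, and
$\tr(\rho-\sigma)_+=\frac12\|\rho-\sigma\|_1$ because $\rho-\sigma$ is
traceless. (b) This is Jensen's inequality for $e^{-x}$ and the spectral
measure of $T$ in $\phi$. (c) Take $t=w_n/(Wp_n)$ in $\log t\le t-1$, multiply
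by $p_n$, and sum.
\end{proof}

\section{Main results}

\subsection{An entropy inequality with two parameters}\label{sec:key}

\begin{theo}[Two-parameter bound]\label{theo:key}
Let $\ha$ be a Hamiltonian as in Section~\ref{sec:prelim}, and let
$\rho,\sigma$ be states with $\tr(\ha\rho)\le E<\infty$ and
$\frac12\|\rho-\sigma\|_1\le\eps$. Then $S(\rho)<\infty$, and for all
$c\in(0,1]$ and $\beta>0$,
\begin{equation}\label{eq:key}
S(\rho)-S(\sigma)\le\eps\log\tfrac1c+\beta E+\log\big(1-c+cZ(\beta)\big).
\end{equation}
\end{theo}

\begin{proof}
Let $K=-\log(cI+(1-c)\sigma)$. For $s\in[0,1]$ we have
$\max\{c,s\}\le c+(1-c)s\le1$. Hence
\begin{equation}\label{eq:K}
0\le K\le\big(\log\tfrac1c\big)I,\qquad\tr(\sigma K)\le S(\sigma),
\end{equation}
and Lemma~\ref{lemm:basic}(a) gives
\begin{equation}\label{eq:first}
\tr(\rho K)\le S(\sigma)+\eps\log\tfrac1c.
\end{equation}

Write $\rho=\sum_np_n\proj{\phi_n}$ with $p_n>0$ and $(\phi_n)$ orthonormal,
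and put $\av T_n=\langle\phi_n|T|\phi_n\rangle$. Note that
$\av\ha_n\le E/p_n<\infty$. By Lemma~\ref{lemm:basic}(b), and then by
$e^{-\beta\ha}\le I$,
\begin{equation}\label{eq:weights}
\begin{aligned}
w_n&\coloneqq e^{-\av K_n}\,e^{-\beta\av\ha_n}\\
&\le\big(c+(1-c)\av\sigma_n\big)\av{e^{-\beta\ha}}_n\\
&\le c\av{e^{-\beta\ha}}_n+(1-c)\av\sigma_n.
\end{aligned}
\end{equation}
Thus $\sum_nw_n\le W\coloneqq1-c+cZ(\beta)$, and Lemma~\ref{lemm:basic}(c)
gives
\begin{equation}\label{eq:second}
S(\rho)\le\tr(\rho K)+\beta\tr(\ha\rho)+\log W<\infty.
\end{equation}
Inserting~\eqref{eq:first} into~\eqref{eq:second} proves~\eqref{eq:key}.
\end{proof}

\subsection{von Neumann entropies: the number operator}\label{sec:number}

\begin{theo}[{Tight continuity bound \cite[Theorem~5]{BDJ}}]\label{theo:main}
Let $0<E<\infty$ and $0\le\eps\le E/(E+1)$. If the states $\rho,\sigma$ satisfy
$\tr(\hat N\rho),\tr(\hat N\sigma)\le E$ and $\frac12\|\rho-\sigma\|_1\le\eps$,
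then
\[
|S(\rho)-S(\sigma)|\le h(\eps)+E\,h(\eps/E).
\]
Equality is attained for every such $E$ and $\eps$.
\end{theo}

\begin{proof}
Both entropies are finite by Theorem~\ref{theo:key}, so the case $\eps=0$ is
trivial. Otherwise $0<\eps<\min\{1,E\}$, and we choose
\[
e^{-\beta}=1-\frac\eps E,\qquad c=\frac{\eps^2}{(1-\eps)(E-\eps)}.
\]
The condition $c\le1$ is equivalent to $\eps\le E/(E+1)$. We have
$Z(\beta)=E/\eps$, and hence $1-c+cZ(\beta)=1/(1-\eps)$. The right-hand side
of~\eqref{eq:key} is therefore
\begin{multline*}
\Big[\eps\log\frac{1-\eps}{\eps}-\log(1-\eps)\Big]\\
+\Big[\eps\log\frac{E-\eps}{\eps}-E\log\Big(1-\frac\eps E\Big)\Big],
\end{multline*}
which equals $h(\eps)+Eh(\eps/E)$ by~\eqref{eq:h}. Exchanging $\rho$ and
$\sigma$ gives the absolute value.

For equality we use the example from~\cite{BDJ}. Let $\sigma=\proj{e_0}$ and
$\rho=\sum_kp_k\proj{e_k}$, where $p_0=1-\eps$ and
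\[
p_k=(1-\eps)\,c\,e^{-\beta k}
=\frac{\eps^2}{E}\Big(1-\frac\eps E\Big)^{k-1},\qquad k\ge1.
\]
Then $\sum_{k\ge1}p_k=\eps$ and $\sum_kkp_k=E$, so the constraints hold.
Moreover $S(\sigma)=0$, and averaging $-\log p_k$ gives
$S(\rho)=\eps\log\frac1c+\beta E-\log(1-\eps)$, which is the right-hand side
of~\eqref{eq:key}.
\end{proof}

\begin{rem}[Origin of the choices]
In the example, $p_k$ is proportional to the weight $w_k$
of~\eqref{eq:weights}, so $c$ and $\beta$ can be read off from it. In finite
dimensions, \eqref{eq:second} would also follow from the Gibbs variational
principle for $K+\beta\ha$ and the Golden--Thompson inequality. We avoid both
by applying Jensen's inequality to each factor of $w_n$, as in the usual proof
of Peierls' inequality. See~\cite{Carlen} for these trace inequalities.
\end{rem}

\subsection{von Neumann entropies: general Hamiltonians}\label{sec:general}

As in~\cite{BDJ}, let $\ha_+=\sum_{k\ge0}f(k+1)\proj{e_k}$. Its partition
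function is $Z_+(\beta)=Z(\beta)-1$. The thermal energies
\[
U(\beta)=\frac{\tr(\ha e^{-\beta\ha})}{Z(\beta)},\qquad
U_+(\beta)=\frac{\tr(\ha_+e^{-\beta\ha_+})}{Z_+(\beta)}
\]
are decreasing bijections from $(0,\infty)$ onto $(0,\infty)$ and
$(f(1),\infty)$, respectively. Indeed, the derivative of each is minus a
non-zero variance, and each tends to the lowest eigenvalue as
$\beta\to\infty$. As $\beta\to0$ the partition function diverges, so the
weight of every finite set of levels tends to zero and the energy diverges.

Let $\gamma(x)$ and $\tilde\gamma(x)$ be the Gibbs states of $\ha$ and $\ha_+$
with energy $x$. Thus, if $U_+(\beta)=x$, then
$\tilde\gamma(x)=e^{-\beta\ha_+}/Z_+(\beta)$ and
\begin{equation}\label{eq:gibbs}
S(\tilde\gamma(x))=\beta x+\log Z_+(\beta),
\end{equation}
and likewise for $\gamma$. For $0<E<\infty$, define $\beta_E$ by
$U(\beta_E)=E$, and put $a=1-1/Z(\beta_E)\in(0,1)$. Set $\Phi_E(0)=0$ and
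\[
\Phi_E(\eps)=
\begin{cases}
h(\eps)+\eps S(\tilde\gamma(E/\eps)),&0<\eps\le a,\\
S(\gamma(E)),&a<\eps\le1.
\end{cases}
\]
Since $U$ and $U_+$ have the same numerator, $U_+(\beta_E)=E/a$. In particular,
$\tilde\gamma(E/\eps)$ exists for $0<\eps\le a$.

\begin{theo}[{Optimal bound for general Hamiltonians
\cite{BDJ,BDJS}}]\label{theo:general}
Let $\ha$ have ground state energy zero and satisfy the Gibbs hypothesis. Let
$0<E<\infty$ and $0\le\eps\le1$. If the states $\rho,\sigma$ satisfy
$\tr(\ha\rho)\le E$ and $\frac12\|\rho-\sigma\|_1\le\eps$, then
\[
S(\rho)-S(\sigma)\le\Phi_E(\eps).
\]
If also $\tr(\ha\sigma)\le E$, then $|S(\rho)-S(\sigma)|\le\Phi_E(\eps)$. Both
bounds are attained for every such $E$ and $\eps$.
\end{theo}

\begin{proof}
The case $\eps=0$ is again trivial. For $\eps>a$, take $c=1$ and
$\beta=\beta_E$ in~\eqref{eq:key}. For $0<\eps\le a$, choose $\beta$ and $c$ by
\[
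U_+(\beta)=\frac E\eps,\qquad c=\frac{\eps}{(1-\eps)Z_+(\beta)}.
\]
Then $\beta\le\beta_E$, so
\begin{equation}\label{eq:range}
Z_+(\beta)\ge Z_+(\beta_E)=\frac a{1-a}\ge\frac\eps{1-\eps},
\end{equation}
that is, $c\le1$. As before, $1-c+cZ(\beta)=1/(1-\eps)$. By~\eqref{eq:h}
and~\eqref{eq:gibbs}, the right-hand side of~\eqref{eq:key} equals
\[
h(\eps)+\eps\log Z_+(\beta)+\beta E=\Phi_E(\eps).
\]
The two-sided bound follows by symmetry.

For equality take $\sigma=\proj{e_0}$. If $0<\eps\le a$, take
\[
\rho=(1-\eps)\proj{e_0}
+\frac{\eps}{Z_+(\beta)}\sum_{k\ge1}e^{-\beta f(k)}\proj{e_k},
\]
and if $\eps>a$, take $\rho=\gamma(E)$. In each case $\rho$ has energy $E$,
entropy $\Phi_E(\eps)$, and trace distance $\min\{\eps,a\}$ from $\sigma$.
\end{proof}

\begin{rem}[The range of distances]
Theorems~2, 4 and~6 of~\cite{BDJ} are stated on the interval where
$h(\eps)+\eps S(\tilde\gamma(E/\eps))$ is non-decreasing in $\eps$. As found
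in~\cite{BDJS}, this interval is $[0,a]$. To check this, let $0<\eps<1$ and
$U_+(\beta)=E/\eps$. By~\eqref{eq:gibbs} and $(\log Z_+)'=-U_+$, the derivative
in $\eps$ is $\log((1-\eps)Z_+(\beta)/\eps)$. It is non-negative for
$\eps\le a$ by~\eqref{eq:range}. For $\eps>a$, both inequalities
in~\eqref{eq:range} are strictly reversed, so it is negative.
\end{rem}

\begin{rem}[Zero energy]
Theorem~\ref{theo:key} also covers $E=0$. If $d=\dim\ker\ha\ge2$ and
$0<\eps\le1-1/d$, take $c=\eps/((1-\eps)(d-1))$ and let $\beta\to\infty$. Then
$Z(\beta)\to d$, and we obtain Audenaert's bound
$h(\eps)+\eps\log(d-1)$~\cite{Audenaert}.
\end{rem}

\subsection{Conditional and Shannon entropies}\label{sec:classical}

The estimates~\eqref{eq:K} and~\eqref{eq:second} can be averaged over a
classical variable. This gives an energy-constrained analogue of the
finite-dimensional bounds of Alhejji and Smith~\cite{AS} and
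Wilde~\cite{Wilde}. For earlier semicontinuity bounds for such states,
see~\cite[Section~4.4.2]{S25}.

\begin{theo}[Classical conditioning]\label{theo:cond}
Let $\ha$, $E$ and $\eps$ be as in Theorem~\ref{theo:general}. Let $p,q$ be
probability distributions on a countable set, let $\rho_y,\sigma_y$ be states
on $\mathcal H$, and put
\[
\rho=\sum_yp(y)\rho_y\otimes\proj y,\quad
\sigma=\sum_yq(y)\sigma_y\otimes\proj y,
\]
where the vectors $|y\rangle$ are orthonormal. If
$\sum_yp(y)\tr(\ha\rho_y)\le E$ and $\frac12\|\rho-\sigma\|_1\le\eps$, then
\[
\sum_yp(y)S(\rho_y)\le\sum_yq(y)S(\sigma_y)+\Phi_E(\eps).
\]
Here terms of probability zero are omitted. The bound is attained for every
such $E$ and $\eps$.
\end{theo}

\begin{proof}
We may assume $\eps>0$. Choose $c$ and $\beta$ as in the proof of
Theorem~\ref{theo:general}. Put $K_y=-\log(cI+(1-c)\sigma_y)$ and
$K=\sum_yK_y\otimes\proj y$. By~\eqref{eq:K} in each block and
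Lemma~\ref{lemm:basic}(a),
\[
\tr(\rho K)\le\sum_yq(y)S(\sigma_y)+\eps\log\tfrac1c.
\]
The proof of~\eqref{eq:second} did not use the distance between the states.
Applying it to each pair $\rho_y,\sigma_y$ with $p(y)>0$ and averaging gives
\[
\sum_yp(y)S(\rho_y)\le\tr(\rho K)+\beta E+\log W.
\]
The bound follows, since $\eps\log\frac1c+\beta E+\log W=\Phi_E(\eps)$. By
Theorem~\ref{theo:general}, it is attained with a single value of $y$.
\end{proof}

\begin{corr}[{Classical bounds \cite{BDJ,BDJS}}]\label{corr:classical}
Let $f$ be the eigenvalue sequence of a Hamiltonian as in
Section~\ref{sec:prelim}, let $0<E<\infty$ and $0\le\eps\le1$, and let $X,Y$ be
random variables in $\{0,1,2,\dots\}$ with $\mathbb E f(X)\le E$.
\begin{enumerate}
\item[(a)] If $\mathbb E f(Y)\le E$ and the laws of $X$ and $Y$ have total
variation distance at most $\eps$, then $|H(X)-H(Y)|\le\Phi_E(\eps)$.
\item[(b)] If $\mathbb P(X\ne Y)\le\eps$, then $H(X|Y)\le\Phi_E(\eps)$.
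\end{enumerate}
Both bounds are attained. If $f(k)=k$ and $\eps\le E/(E+1)$, then
$\Phi_E(\eps)=h(\eps)+Eh(\eps/E)$.
\end{corr}

\begin{proof}
Part (a) is Theorem~\ref{theo:general} for states diagonal in $(e_k)$. For (b),
apply Theorem~\ref{theo:cond} to the diagonal states given by the laws of
$(X,Y)$ and $(Y,Y)$. Their trace distance is $\mathbb P(X\ne Y)$, and
$H(Y|Y)=0$. For equality in both parts, let $Y=0$ and let the law of $X$ be the
diagonal of the extremal state in Theorem~\ref{theo:general} (with $X=0$ if
$\eps=0$). The last claim holds because the bounds of Theorems~\ref{theo:main}
and~\ref{theo:general} are both attained.
\end{proof}

\section{Conclusion and open questions}

\noindent\textbf{Conclusion.}
The tight bound~\eqref{eq:intro} is the sum of the two elementary
estimates~\eqref{eq:first} and~\eqref{eq:second}, taken at explicit values of
$c$ and $\beta$. For Hamiltonians with ground state energy zero that satisfy
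the Gibbs hypothesis, the same two estimates give the optimal bound at all
distances, with or without classical conditioning.

\medskip
\noindent\textbf{Future directions.}
The argument leaves two questions unanswered.
\begin{enumerate}
\item Can it be combined with the data-processing step of~\cite{BCKLZ} to give
a tight energy-constrained bound when the conditioning system is quantum? Our
proof of Theorem~\ref{theo:cond} relies on the block structure of the states.
\item Is there a substitute for $K$ that gives tight bounds for R\'enyi and
Tsallis entropies of order less than one, under energy constraints that keep
these entropies bounded?
\end{enumerate}

\end{document}
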